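# Learning of Dynamical Systems under Unbounded Adversarial Attacks: Breakdown Point and Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the identification of a controllable linear system with $n\ge2$ measured states and $m\le n$ independent inputs from one trajectory of length $T$. The input has bounded power, and the noise is sub-Gaussian with level $0<\sigma\le1$. A causal adversary selects the times and the unbounded values of at most $\alpha T$ state attacks. For every compact class of such systems with nonempty interior, we prove that the breakdown point is exactly $1/n$ if $m\ge2$ and $1/(n+1)$ if $m=1$. When $\alpha$ is below this value by a fixed margin and $T$ is large, the minimax error has order $\sigma(T^{-1/2}+\alpha\sqrt{\log(1/\alpha)})$, with constants depending on the class and the margin. No stability is assumed. The rate is attained by a Gaussian input and an estimator that solves a number of convex problems independent of $n$ and $T$. Above the breakdown point, the error of every estimator stays bounded away from zero, however small the noise level is. For $m\ge2$, the proof of this fact uses attacks that grow geometrically in time.

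## I. INTRODUCTION

A model of a safety-critical system must often be learned from data collected while the system is under attack. An attack on the state corrupts one transition, but it also moves the regressors of all later transitions. The adversary therefore takes part in the design of the experiment. Two basic questions are how often such an adversary can act before identification becomes impossible, and how accurate an estimate can be up to that point.

Feng, Yalcin, and Lavaei [1], following [2], have approached these questions through the null space property (NSP). Under NSP, the error of their sum-of-norms estimator is bounded in terms of the noise and the smallest singular value of the data. They have verified NSP for Gaussian inputs, contractive dynamics, and $O(\sqrt T)$ linear feedback attacks at fixed times. They have also asked how the input should be designed, and for which other attack models consistency and error bounds hold.

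In this paper, we answer these questions for an adversary restricted only by causality and by the number of attacks. Consider a compact class of controllable systems, with nonempty interior, having $n$ states and at least two independent inputs of bounded power. For a fixed class, a long horizon, and a noise level $0<\sigma\le1$, we show that the minimax error has order

$$
\begin{cases}\sigma\big(T^{-1/2}+\alpha\sqrt{\log(1/\alpha)}\big),&\text{if }\alpha\text{ is below }1/n\text{ by a fixed margin},\\ 1,&\text{if }\alpha>1/n.\end{cases}
$$

The threshold is the same for two inputs as for $n$ inputs, and the same for stable as for unstable systems. A white Gaussian input attains both the threshold and the rate. Theorem 4 is the formal statement.

The papers [3] and [4] have proved exact recovery without noise when the attack times are periodic or independently drawn. The work [5] is the closest one that treats noise and state attacks together. It assumes contractive dynamics, sub-Gaussian attack values, and independently drawn attack times, and under those assumptions it allows any attack probability below $1/2$. The work [6] has studied stable systems whose recorded states are corrupted at obliviously chosen times, so that the corruption does not propagate. The work [7] requires independent trajectories. None of these results covers adaptive attack times together with unbounded attack values.

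It is known that regressors of very different sizes can harm estimation. The consistency condition of [8] and the small-ball analysis of [9] both involve the logarithm of the size of the data, and least squares can be inconsistent for explosive systems [10]. The works [11] and [12] have proved lower bounds for regression with adaptively chosen covariates. Our attack is related to these constructions and to the repeated magnification of errors in feedback coding [13]. It differs in that the adversary acts only once in every $n$ steps and must neutralize inputs that it has not yet seen.

Our estimator is assembled from classical tools: residual quantiles and random subsampling [14], [15], the sampling argument of [16], barycentric spanners [17], and instrumental variables [18]. Subsampling at outlier rates of order one over the dimension has been analyzed in [19]. Cancelling the free response by the Cayley–Hamilton theorem is also standard [20], [21]. The main new step for the upper bound is to show that a random input separates the true system from all its competitors, uniformly over the sizes of the states and up to the exact threshold.

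Sections II and III give the notations and the model. Section IV constructs the attack. Section V introduces a counting version of NSP and derives an error bound from it, and Section VI verifies this property. Section VII obtains the minimax rate. All proofs appear in the appendix.

## II. NOTATIONS

The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For a matrix $Z$ with no more rows than columns, $\sigma_{\min}(Z)=\min_{\|q\|=1}\|Z^\top q\|$. We write $(x;u)$ for vertical concatenation, $|S|$ for cardinality, $\mathbf 1\{\cdot\}$ for an indicator, and $\mathrm{TV}$ for total variation distance. A vector $e$ is cyclic for $A\in\mathbb R^{n\times n}$ if $e,Ae,\dots,A^{n-1}e$ is a basis. The controllability index of $(A,B)$ is the least $\nu$ for which $[B,AB,\dots,A^{\nu-1}B]$ has rank $n$. Constants denoted by $C$ may change from line to line.

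## III. PROBLEM FORMULATION

Consider the system

$$
x_{t+1}=\bar Ax_t+\bar Bu_t+w_t+d_t,\qquad t=0,\dots,T-1,\qquad x_0=0, \tag{1}
$$

with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, noise $w_t$, and attack $d_t$. The states and inputs are observed. Define $p=n+m$, $z_t=(x_t;u_t)$, $\bar\theta=[\bar A,\bar B]$, and $S=\{t:d_t\ne0\}$.

**Assumption 1.** We have $n\ge2$ and $1\le m\le n$. The matrix $\bar\theta$ belongs to a compact set $\Theta\subset\mathbb R^{n\times p}$ with nonempty interior. Every $[A,B]\in\Theta$ is controllable and has $\operatorname{rank}B=m$. A number $R\ge\max_{\theta\in\Theta}\|\theta\|_F$ is known.

At each time, $u_t$, $w_t$, and $d_t$ are generated in this order. Let $\mathcal F_t$ be the $\sigma$-algebra of everything generated before $u_t$.

**Assumption 2.** The input, noise, and attack satisfy the following:

- The input is a possibly randomized function of the data observed so far, and $\mathbb E[\|u_t\|^2\mid\mathcal F_t]\le m$.
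- The noise satisfies $\mathbb E[\exp(v^\top w_t)\mid\mathcal F_t,u_t]\le\exp(\sigma^2\|v\|^2/2)$ for all $v$, where $\sigma>0$.
- The adversary knows $\bar\theta$ and everything generated so far. It chooses $d_t$ arbitrarily, subject to $|S|\le\alpha T$.

The bound $m$ fixes the units of the input. We call the input *white* if each $u_t$ is $\mathcal N(0,I_m)$ and independent of $\mathcal F_t$.

The *minimax error* $\mathcal E(T,\alpha,\sigma)$ is the infimum of the numbers $r$ for which some input policy and some estimator satisfy

$$
\mathbb P\big(\|\hat\theta-\bar\theta\|_F>r\big)\le1/4
$$

for every system, noise, and attack allowed by Assumptions 1 and 2. The breakdown point is the attack fraction beyond which this error no longer tends to zero with $\sigma$, however long the horizon is. We will show that it equals $1/N_*$, where

$$
N_*=\begin{cases}n,&m\ge2,\\ n+1,&m=1.\end{cases}
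$$

Since $\nu\le n-m+1$, every system in $\Theta$ has $\nu\le N_*-1$.

## IV. THE CASE OF FREQUENT ATTACKS

This section shows that one attack in every $n$ steps can hide a parameter of the system completely, even when $\bar B$ and the attack times are known.

**Theorem 1.** *Let $n\ge2$ and $B\in\mathbb R^{n\times m}$. Let $A_0$ have a unit cyclic vector $e$, and let $f$ be a unit vector orthogonal to $e,A_0e,\dots,A_0^{n-2}e$. Suppose that the noise is i.i.d. $\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$. Fix $T$, $\lambda\in\mathbb R$, and $\rho,\eta>0$.*

*Let $P_\lambda$ be the law of the data when $\bar B=B$, $\bar A=A_0+ea^\top$, and $a$ is uniform on the ball of radius $\rho$ centered at $\lambda f$. There is an attack strategy, acting only at the multiples of $n$, such that*

$$
\mathrm{TV}(P_0,P_\lambda)\le\eta
$$

*for every input policy allowed by Assumption 2.*

The determinant of $A_0+\lambda ef^\top$ is a nonconstant affine function of $\lambda$. Taking $A_0$ stable, $\lambda$ large, and $\rho$ small shows that the data cannot even reveal whether the system is stable.

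The $j$-th attack sends the state to a point of size about $M^j$, where $M$ is large. The next $n-1$ states span a hyperplane, which the inputs and the noise tilt slightly. The adversary then aims its next, larger attack along the tilted hyperplane. At the end, all states at unattacked times lie very close to a single hyperplane.

**Remark 1.** The proof shows that $\sigma_{\min}([x_t]_{t\notin S})\to0$ in probability as $M\to\infty$, although every state receives fresh Gaussian noise. Hence, small-ball bounds such as [1, Proposition 1] cannot be made uniform over the attack values.

**Remark 2.** The noise is essential. Suppose that $w_t=0$, $n\ge3$, $\bar B$ is invertible, the input is white, and attacks occur only at multiples of $n$. Then $z_{jn+2}$ has a density conditionally on $\mathcal F_{jn+1}$. Thus, $p$ of these unattacked transitions determine $\bar\theta$ almost surely, whatever the attack values are.

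## V. THE CASE OF INFREQUENT ATTACKS

The NSP of [1] compares sums of norms, which one large state can dominate. We compare numbers of time instants instead. Define

$$
r_t(\theta)=x_{t+1}-\theta z_t,\qquad E(\theta,\tau)=\{0\le t<T:\|r_t(\theta)\|>\tau\}.
$$

**Definition 1.** The data satisfy the *counting null space property* with parameters $(N,\beta,c)$, or $(N,\beta,c)$-CNSP, if

$$
(N-1)\,|E(\bar\theta,\tau)|+|E(\theta,\tau)|\ge(1-\beta)T \tag{2}
$$

whenever $\|\theta\|_F\le R$ and $0\le\tau<c\|\theta-\bar\theta\|_F$.

Under this property, it is enough to find any model that fits almost as many transitions as the true one. The following procedure does so.

**Algorithm 1.** The parameters are $\alpha_1\in(0,1/2]$ and $\alpha_2,\eta\in(0,1)$. Set $\ell=\lceil2p/\alpha_2\rceil$.

1. Draw $t_1,\dots,t_\ell$ independently and uniformly from $\{0,\dots,T-1\}$, and solve the convex problem
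$$
\min_{\|\theta\|_F\le R}\ \max_{i\le\ell}\|r_{t_i}(\theta)\|. \tag{3}
$$
2. Assign to the solution the score $\min\{\tau\ge0:|E(\theta,\tau)|\le(\alpha_1+\alpha_2)T\}$.
3. Run these steps $\lceil2\exp(2\alpha_1\ell)\log(1/\eta)\rceil$ times. Return a solution $\hat\theta$ of smallest score, together with its score $\hat\tau$.

**Lemma 1.** *Fix any data and any $\tau_0\ge0$ with $|E(\bar\theta,\tau_0)|\le\alpha_1T$. With probability at least $1-\eta$, Algorithm 1 returns $\hat\tau\le(2p+1)\tau_0$.*

The reason is that most regressors are combinations of the sampled ones with bounded coefficients. This is a randomized counterpart of the self-decomposability condition in [1], and it holds for every data matrix.

**Theorem 2.** *Let $N\ge2$, $\gamma\in(0,1)$, $\alpha_1=(1-\gamma/2)/N$, and $\alpha_2=\gamma/4$. Suppose that the data satisfy $(N,\gamma/8,c)$-CNSP and that $|E(\bar\theta,\tau_0)|\le\alpha_1T$. With probability at least $1-\eta$, Algorithm 1 returns*

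$$
\|\hat\theta-\bar\theta\|_F\le(2p+1)\tau_0/c .
$$

*If $m\le n\le N$, it solves at most $\lceil2\exp(34/\gamma)\log(1/\eta)\rceil$ instances of (3).*

The algorithm does not use $\tau_0$, $c$, or $\sigma$.

## VI. SATISFACTION OF CNSP

A trajectory that is explained partly by $\bar\theta$ and partly by another model is a trajectory of a switched system. The first lemma shows that no switching rule can hide the difference between the two models.

**Lemma 2.** *Let $\bar\theta$ be controllable with index $\nu$. Let $\Delta\in\mathbb R^{n\times p}$ be nonzero, and let $s_0,\dots,s_{L-1}\in\mathbb R$. Consider*

$$
\xi_{k+1}=(\bar\theta+s_k\Delta)(\xi_k;u_k),\qquad y_k=\phi^\top\Delta(\xi_k;u_k),\qquad 0\le k<L,
$$

*and write $y=O\xi_0+H(u_0;\dots;u_{L-1})$. There is a unit vector $\phi$ such that $[O,H]$ has full row rank and every row of $H$ with index $k\ge\nu$ is nonzero.*

The second lemma is a uniform small-ball estimate that needs no bound on the states. For a window length $L$, let $G_t=(u_t;\dots;u_{t+L-1})$, where a white input is continued independently past time $T-1$.

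**Lemma 3.** *Let the input be white, $K\ge1$, and $\delta\in(0,1)$. With probability at least $1-C\exp(-c'T)$, every $g\in\mathbb R^n$ and every unit vector $h\in\mathbb R^{mL}$ satisfy*

$$
\big|\{t<T:\ \|g\|\|x_t\|\le K,\ \|G_t\|\le K,\ |g^\top x_t+h^\top G_t|\le\delta\}\big|\le8\delta T .
$$

*The constants $C,c'>0$ depend only on $n,m,L,K,\delta$.*

The attack of Theorem 1 exploits relations in which $\|g\|\|x_t\|$ is huge while $g^\top x_t$ is moderate. The proof of the next theorem shows that $N_*$ agreements between two models, within a short interval that they jointly explain, force a relation in which $\|g\|\|x_t\|$ itself is bounded.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that the input is white. For every $\beta\in(0,1)$, the data satisfy $(N_*,\beta,c)$-CNSP with probability at least $1-C\exp(-c'T)$. The positive constants $c,c',C$ depend only on $\Theta,R,\beta$.*

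Our proof of Theorem 3 may require a horizon exponential in $n$. A linear horizon is enough if $N_*$ is replaced by $n+2$.

**Proposition 1.** *Fix a controllable $\bar\theta$ with $\|\bar\theta\|_F\le R$, and let the input be white. For $\beta,\eta\in(0,1)$, there is $c=c(\bar\theta,R,\beta,\eta)>0$ such that the following holds whenever $T\ge\lceil8p/\beta\rceil$. With probability at least $1-\eta$ over the input, the data satisfy $(n+2,\beta,c)$-CNSP simultaneously for all noise and attack sequences.*

Together with Theorem 2, this gives an error proportional to the noise from $O(n/\gamma)$ samples when $m\le n$ and $\alpha\le(1-\gamma)/(n+2)$. Here the adversary may even know the future inputs.

## VII. THE MINIMAX RATE

The bound in Theorem 2 does not vanish as $\alpha\to0$ and $T\to\infty$. For small $\alpha$, we add two steps. The first discards a few transitions so that every remaining attack is comparable to the noise. The second averages the noise.

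**Algorithm 2.** Set $\epsilon=\max\{\alpha,1/T\}$.

1. Run Algorithm 1 with $\alpha_1=2\epsilon$ and $\alpha_2=2p\epsilon$. Let $I$ be the complement of $E(\hat\theta,\hat\tau)$.
2. Repeat the following $\lfloor2\epsilon T\rfloor+1$ times. Find at most $p$ indices in $I$ whose regressors express every $z_t$, $t\in I$, with coefficients in $[-2,2]$. Delete these indices from $I$.
3. Let $W=\{t:\ t,\dots,t+n\in I\}$ and $\zeta_t=\operatorname{sign}(u_t;\dots;u_{t+n})$, taken entrywise. Return a solution $\tilde\theta$ of
$$
\min_{\|\theta\|_F\le R}\ \sum_{k=0}^n\Big\|\sum_{t\in W}r_{t+k}(\theta)\zeta_t^\top\Big\|_F^2 . \tag{4}
$$

The set in step 2 is a 2-approximate barycentric spanner. Every finite family in $\mathbb R^p$ has one, and it can be found with polynomially many arithmetic operations [17].

Define $\psi(T,\alpha)=T^{-1/2}+\alpha\sqrt{\log(1/\alpha)}$, with $\psi(T,0)=T^{-1/2}$.

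**Proposition 2.** *Suppose that Assumptions 1 and 2 hold and that the input is white. For $\eta\in(0,1)$, there are $\alpha_0,T_0>0$ depending only on $n,m,\eta$, and $C$ depending only on $\Theta,R,\eta$, with the following property. If $\alpha\le\alpha_0$ and $T\ge T_0$, then $\|\tilde\theta-\bar\theta\|_F\le C\sigma\psi(T,\alpha)$ with probability at least $1-3\eta$.*

We can now state the main result.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold.*

*a) For every $\gamma\in(0,1)$, there are $c,C,T_0>0$, depending only on $\Theta,R,\gamma$, such that*

$$
c\,\sigma\psi(T,\alpha)\le\mathcal E(T,\alpha,\sigma)\le C\,\sigma\psi(T,\alpha)
$$

*for all $T\ge T_0$, $0<\sigma\le1$, and $0\le\alpha\le(1-\gamma)/N_*$. The upper bound is attained by a white input and Algorithm 1 or 2. The estimator uses polynomially many arithmetic operations for fixed $\gamma$, and a number of second-order cone programs bounded in terms of $\gamma$ alone.*

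*b) There is $c_\Theta>0$ such that $\mathcal E(T,\alpha,\sigma)\ge c_\Theta$ for all $\sigma>0$ and all $T,\alpha$ with $\alpha T\ge\lceil T/N_*\rceil$.*

In particular, for fixed $\sigma\in(0,1]$, the minimax error tends to zero as $T\to\infty$ if and only if the attack budget is $o(T)$.

## VIII. CONCLUSION

We have determined the breakdown point of noisy linear system identification under causal attacks of unrestricted size and inputs of bounded power. We have also determined the minimax rate at any fixed margin below that point. The rate is sharp in $T$, $\alpha$, and $\sigma$. Its constants are obtained partly by compactness, and their dependence on the dimension and the margin is not determined. The attack of Theorem 1 grows geometrically, so it does not conflict with the guarantees known for sub-Gaussian attacks. Finding the threshold under a prescribed bound on the attack size is a natural next question.

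## APPENDIX

### A. Proof of Theorem 1

Extending the experiment with zero inputs cannot decrease the total variation distance, so assume that $T=Jn$. Write $A(a)=A_0+ea^\top$.

*Step 1: Aiming along a hyperplane.* By induction, $A(a)^ke-A_0^ke$ lies in the span of $e,\dots,A_0^{k-1}e$. Hence, for every $a$, the number $f^\top A(a)^ke$ is zero for $k\le n-2$ and nonzero for $k=n-1$. Consider the equations

$$
g^\top A(a)^kv=0\quad(0\le k\le n-2),\qquad e^\top v=1. \tag{5}
$$

The matrix $(f^\top A(a)^{k+l}e)_{k,l=0}^{n-1}$ is anti-triangular and invertible. Thus, for $g=f$, the first $n-1$ equations are independent, and the unique solution of (5) is $v=e$.

For $a$ in a fixed ball and $g$ near $f$, there is therefore a unique solution $v(a,g)$, and it is smooth in $(a,g)$. Its derivative with respect to $a$ vanishes at $g=f$. Consequently,

$$
\|v(a,g)-v(a',g)\|\le C\|g-f\|\,\|a-a'\|. \tag{6}
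$$

Moreover, $A(a)$ and $A(a+sg)$ agree on $g^\perp$ for every $s\in\mathbb R$. They give the same solutions of (5), so

$$
v(a+sg,g)=v(a,g). \tag{7}
$$

*Step 2: The attack.* At time $t=(j-1)n$, for $j=1,\dots,J$, apply

$$
d_t=-\bar Ax_t+M^jv_j ,
$$

where $v_1=e$ and the later $v_j$ are defined as follows. Let $Y_j\in\mathbb R^{n\times(n-1)}$ have the columns $x_t$ with $(j-1)n<t<jn$. Let $b_j$ have the entries $e^\top(x_{t+1}-A_0x_t-Bu_t)$ for the same times. Then

$$
b_j=Y_j^\top a+\omega_j,
$$

where $\omega_j$ has the entries $e^\top w_t$. Define $f_j$, $a_j$, and $v_{j+1}$ by

$$
Y_j^\top f_j=0,\quad f^\top f_j=1;\qquad Y_j^\top a_j=b_j,\quad f^\top a_j=0;\qquad v_{j+1}=v(a_j,f_j).
$$

If one of these linear systems has no unique solution, use $f$, $0$, or $e$, respectively. All three vectors are functions of the observed data alone.

*Step 3: The final hyperplane.* Suppose that $\|a\|\le\rho$ and that all inputs and noise vectors have norm at most $K$. The latter event has probability at least $1-T(m+n\sigma^2)/K^2$ for every $M$ and every input policy. In this step $M\to\infty$, and the $O(\cdot)$ terms are uniform over such $a$, inputs, and noise vectors.

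Put $f_0=f$. We prove by induction that

$$
v_j=v(a,f_{j-1})+O(M^{-j}),\qquad f_j=f_{j-1}+O(M^{-j}). \tag{8}
$$

The first relation holds for $j=1$. Suppose that it holds for $j$, and that the second holds for all smaller indices. The columns of $Y_j$ are then

$$
M^jA(a)^kv(a,f_{j-1})+O(1),\qquad 0\le k\le n-2 .
$$

By (5), $Y_j^\top f_{j-1}=O(1)$. Since $f_{j-1}=f+O(M^{-1})$, the matrix $[M^{-j}Y_j,f]$ converges uniformly to $[e,\dots,A(a)^{n-2}e,f]$. It therefore has a bounded inverse for large $M$. The relations $Y_j^\top(f_j-f_{j-1})=O(1)$ and $f^\top(f_j-f_{j-1})=0$ now give the second part of (8).

Let $a_j'=a-(f^\top a)f_j$. Then $Y_j^\top(a_j-a'_j)=\omega_j$ and $f^\top(a_j-a_j')=0$, so $a_j-a_j'=O(M^{-j})$. By (7) and (6),

$$
v_{j+1}-v(a,f_j)=v(a_j,f_j)-v(a'_j,f_j)=O(M^{-1}M^{-j}).
$$

This completes the induction. It follows that

$$
f_J-f=O(M^{-1}),\qquad Y_j^\top f_J=Y_j^\top(f_J-f_j)=O(M^{-1})\quad(1\le j\le J). \tag{9}
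$$

*Step 4: Comparison of the laws.* At an attack time, $x_{t+1}=M^jv_j+Bu_t+w_t$. Its conditional law given the earlier data does not involve $a$, and neither does that of any input. Therefore, the law of the data $D$ is $\mathcal L(D,a)\mu(dD)$, where the measure $\mu$ does not depend on $a$ and

$$
\mathcal L(D,a)=\exp\Big(-\frac1{2\sigma^2}\sum_j\|b_j-Y_j^\top a\|^2\Big).
$$

Let $\pi$ be the uniform density on $\{\|a\|\le\rho\}$. For each fixed $D$, translating the integration variable by $\lambda f_J$ gives

$$
\frac{dP_\lambda}{d\mu}=\int\pi(a-\lambda f)\mathcal L(D,a)\,da=\int\pi\big(a+\lambda(f_J-f)\big)\mathcal L(D,a+\lambda f_J)\,da .
$$

Denote the last integrand by $q_\lambda(D,a)$. It is a joint probability density whose data marginal is $P_\lambda$. Thus,

$$
\mathrm{TV}(P_0,P_\lambda)\le\mathbb E_{q_0}\big[(1-q_\lambda/q_0)_+\big].
$$

Under $q_0$, the data are generated by a parameter $a\sim\pi$, and

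$$
\frac{q_\lambda}{q_0}=\mathbf 1\{\|a+\lambda(f_J-f)\|\le\rho\}\,\exp\Big(\frac1{\sigma^2}\sum_j\Big[\lambda\omega_j^\top Y_j^\top f_J-\frac{\lambda^2}2\|Y_j^\top f_J\|^2\Big]\Big).
$$

Take first $K$ and then $M$ large. By (9), this ratio tends to one in probability, uniformly over the input policies. The expectation is therefore at most $\eta$ for large $M$. ∎

### B. Proof of Lemma 1

Let $I_0$ be the complement of $E(\bar\theta,\tau_0)$. A sample lies in $I_0$ with probability at least $(1-\alpha_1)^\ell\ge\exp(-2\alpha_1\ell)$. Condition on this event. Since $\bar\theta$ is feasible in (3), the solution $\theta$ satisfies $\|(\theta-\bar\theta)z_{t_i}\|\le2\tau_0$ for all $i$.

Call $t\in I_0$ *covered* if $z_t$ is a combination of at most $p$ sampled regressors with coefficients in $[-1,1]$. A covered time has $\|r_t(\theta)\|\le(2p+1)\tau_0$.

Among any $\ell+1$ vectors in $\mathbb R^p$, choose a basis of their span with maximal volume. By Cramer's rule, it expresses the other vectors with coefficients in $[-1,1]$. By exchangeability, a further uniform index from $I_0$ is thus uncovered with probability at most $p/(\ell+1)\le\alpha_2/2$.

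By Markov's inequality, at most $\alpha_2T$ times in $I_0$ are uncovered with conditional probability at least $1/2$. Each trial therefore has a score of at most $(2p+1)\tau_0$ with probability at least $\frac12\exp(-2\alpha_1\ell)$. The trials are independent, and the claim follows. ∎

### C. Proof of Theorem 2

Let $\tau=(2p+1)\tau_0$. On the event of Lemma 1,

$$
(N-1)|E(\bar\theta,\tau)|+|E(\hat\theta,\tau)|\le(N\alpha_1+\alpha_2)T=(1-\gamma/4)T.
$$

This contradicts (2) unless $\tau\ge c\|\hat\theta-\bar\theta\|_F$. If $m\le n\le N$, then $\alpha_1\ell\le(8p/\gamma+1)/N\le17/\gamma$, which bounds the number of trials. ∎

### D. Proof of Lemma 2

Define

$$
V_0=(0;I_m),\qquad V_j=(\bar A^{j-1}\bar B;0)\quad(j\ge1). \tag{10}
$$

The columns of $V_0,\dots,V_\nu$ span $\mathbb R^p$, so there is a least $i\le\nu$ with $\Delta V_i\ne0$. Choose a unit vector $\phi$ and a vector $\omega$ with $\phi^\top\Delta V_i\omega=1$. For $j<i$,

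$$
(\bar\theta+s_k\Delta)V_j=\bar A^j\bar B
$$

regardless of $s_k$.

For $k\ge i$, take $\xi_0=0$, $u_{k-i}=\omega$, and all other inputs zero. For $k<i$, take $\xi_0=\bar A^{i-k-1}\bar B\omega$ and zero inputs. In both cases, the regressors before time $k$ are zero or of the form $V_j\omega$ with $j<i$. The regressor at time $k$ is $V_i\omega$.

The output thus vanishes before time $k$ and equals one at time $k$. These $L$ output sequences form a basis of $\mathbb R^L$. The first case also shows that row $k$ of $H$ is nonzero for $k\ge i$. ∎

### E. Proof of Lemma 3

Fix finite $(\delta/K)$-nets of the shell $\{1\le\|g\|\le2\}$ and of the unit sphere in $\mathbb R^{mL}$. Choose an integer $Q$ with $2^{-Q}K\le\delta/2$. For $x\ne0$ and a residue $j$ modulo $Q$, there is exactly one integer $i\equiv j$ such that

$$
2^{-Q}K<2^i\|x\|\le K.
$$

Put $[x]_j=2^ix$ and $[0]_j=0$.

Consider the sets

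$$
\{t<T:|b_t+h_0^\top G_t|\le3\delta\}, \tag{11}
$$

where $h_0$ is a net point, and either $b_t=0$ for all $t$ or $b_t=g_0^\top[x_t]_j$ for a fixed net point $g_0$ and residue $j$. The number of these sets does not depend on $T$.

The variable $b_t$ is $\mathcal F_t$-measurable, while $h_0^\top G_t$ is standard normal and independent of $\mathcal F_t$. Hence, the event that $t$ belongs to (11) has conditional probability at most $3\delta$, and it is $\mathcal F_{t+L}$-measurable. Apply the Azuma–Hoeffding inequality on each residue class of $t$ modulo $L$. With probability at least $1-C\exp(-c'T)$, every set (11) has at most $4\delta T$ elements.

Now fix $g\ne0$ and $h$, and write $g=2^ig'$ with $1\le\|g'\|<2$. Let $g_0,h_0$ be net points nearest to $g',h$, and let $j$ be the residue of $i$. A time counted in the lemma has $2^i\|x_t\|\le K$. There are two cases:

- If $2^i\|x_t\|>2^{-Q}K$, then $2^ix_t=[x_t]_j$, and so $|g_0^\top[x_t]_j+h_0^\top G_t|\le3\delta$.
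- Otherwise, $|g^\top x_t|\le\delta$, and so $|h_0^\top G_t|\le3\delta$.

The second conclusion also holds when $g=0$. The counted times therefore lie in the union of two sets (11). ∎

### F. Proof of Theorem 3

Write $N=N_*$, and set $L=\lceil4N/\beta\rceil$ and $\delta=\beta/(32L4^L)$. By enlarging $C$, assume that $T\ge L$. Choose $K_0\ge1$ with $\mathbb P(\|G_t\|>K_0)\le\beta/(8L)$. Hoeffding's inequality on the residue classes modulo $L$ gives

$$
|\{t<T:\|G_t\|>K_0\}|\le\beta T/(4L) \tag{12}
$$

except with exponentially small probability. We work on this event and on the event of Lemma 3. The constants $K$ and $c\le1$ are specified in Step 3 and do not depend on the data.

Fix $\theta$ and $\tau$ as in Definition 1. Put

$$
s=\|\theta-\bar\theta\|_F\le2R,\quad\Delta=(\theta-\bar\theta)/s,\quad E=E(\bar\theta,\tau),\quad E'=E(\theta,\tau).
$$

*Step 1: Counting.* Call $t$ an *agreement* if $t\notin E\cup E'$. At an agreement, $\|\Delta z_t\|\le2\tau/s\le2c$.

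Divide the horizon into $\lceil T/L\rceil$ consecutive blocks of length at most $L$, and delete the times in $E\cap E'$. This leaves at most $|E\cap E'|+\lceil T/L\rceil$ intervals, which we call *segments*. Call a segment *rich* if it has at least $N$ agreements, and let $n_{\rm rich}$ be the number of rich segments. Counting the agreements gives

$$
T-|E\cup E'|\le(N-1)\big(|E\cap E'|+\lceil T/L\rceil\big)+Ln_{\rm rich}.
$$

Since $N\ge2$,

$$
|E\cup E'|+(N-1)|E\cap E'|=|E|+|E'|+(N-2)|E\cap E'|\le(N-1)|E|+|E'|.
$$

Also, $(N-1)\lceil T/L\rceil\le\beta T/2$. It remains to prove that $Ln_{\rm rich}\le\beta T/2$.

*Step 2: A rich segment.* Consider a rich segment starting at $t$. Set $s_k=s$ if $t+k$ belongs to both the segment and $E$, and set $s_k=0$ otherwise. At least one of the two models fits each transition of the segment. Hence, within the segment,

$$
\|x_{t+k+1}-(\bar\theta+s_k\Delta)z_{t+k}\|\le\tau\le2Rc. \tag{13}
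$$

With $O,H$ as in Lemma 2 and $H_k$ denoting row $k$ of $H$, the quantity

$$
\max_{\|\phi\|=1}\ \min\Big\{\sigma_{\min}([O,H]),\ \min_{N-1\le k<L}\|H_k\|\Big\}
$$

is continuous on the compact set $\Theta\times\{\|\Delta\|_F=1\}\times[0,2R]^L$. It is positive by Lemma 2, because $\nu\le N-1$. Let $\kappa>0$ be its minimum.

Choose a maximizing $\phi$. Keep only the rows at the first $N$ agreements of the segment, and denote the resulting matrices again by $O$ and $H$. The last kept row has index at least $N-1$. Therefore, $\sigma_{\min}([O,H])\ge\kappa$, and the last row of $H$ has norm at least $\kappa$.

The errors in (13) propagate linearly through at most $L$ bounded matrices. Combining this with the bound at the agreements, we obtain

$$
\|O\|,\|H\|\le C_1,\qquad\|Ox_t+HG_t\|\le C_1c, \tag{14}
$$

where $C_1$ depends only on $R$ and $L$.

*Step 3: Removing the size of the state.* Let $C_2=\max\{1,2C_1/\kappa\}$. There is a unit vector $q\in\mathbb R^N$, depending only on $(O,H)$, such that

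$$
\|H^\top q\|\ge\kappa/2,\qquad\|O^\top q\|\,\|x\|\le C_2\|Ox\|\quad\text{for all }x. \tag{15}
$$

Indeed, one of the following choices applies:

- If $N=n+1$, take $q$ with $O^\top q=0$.
- If $N=n$ and $\sigma_{\min}(O)\le\kappa/2$, take $q$ with $\|O^\top q\|=\sigma_{\min}(O)$.
- If $N=n$ and $\sigma_{\min}(O)>\kappa/2$, take the last coordinate vector.

In the first two cases, the bound on $H^\top q$ follows from $\sigma_{\min}([O,H])\ge\kappa$. In the last two cases, $O$ is square, so $\|Ox\|\ge\sigma_{\min}(O)\|x\|$.

Set $g=O^\top q/\|H^\top q\|$ and $h=H^\top q/\|H^\top q\|$, and choose

$$
K=\max\{K_0,\ 2C_1C_2(1+K_0)/\kappa\},\qquad c=\min\{1,\ \kappa\delta/(2C_1)\}.
$$

If $\|G_t\|\le K_0$, then (14) gives $\|Ox_t\|\le C_1(1+K_0)$. By (14) and (15),

$$
\|g\|\|x_t\|\le K,\qquad|g^\top x_t+h^\top G_t|\le\delta .
$$

For the fixed $\theta$, the pair $(g,h)$ is determined by the support of $(s_k)$ and the positions of the agreements. There are at most $4^L$ such pairs. Distinct segments have distinct starting times, so Lemma 3 and (12) yield

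$$
n_{\rm rich}\le4^L\cdot8\delta T+\frac{\beta T}{4L}=\frac{\beta T}{2L}.
$$

The two events used do not depend on $\theta$ or $\tau$, which completes the proof. ∎

### G. Proof of Proposition 1

Let $L=\lceil8p/\beta\rceil$, and cover the horizon by at most $2T/L$ consecutive blocks of length $L$. Let $G\in\mathbb R^{mL}$ be the input of one block.

A *pattern* consists of $j$ disjoint intervals in the block and a set $\mathcal A$ of at least $nj+p$ times in their union. Fix a pattern. Consider the scalar sequences that satisfy the characteristic recurrence of $\bar A$ on each interval. Their restrictions to $\mathcal A$ form a space of dimension at most $nj$. Choose a matrix $\Pi$ with $p$ orthonormal rows that annihilates this space.

Let $\check z_t$ be the regressors of the noiseless true system, driven by $G$ and restarted from zero on each interval. Define a $p\times p$ matrix $F(G)$, linear in $G$, by

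$$
F(G)v=\Pi\,(v^\top\check z_t)_{t\in\mathcal A}.
$$

Fix $v\ne0$, and apply Lemma 2 on each interval with $s_k=0$ and with a matrix $\Delta$ whose only nonzero row is $v^\top$. It shows that the initial states and the inputs can produce any outputs $v^\top z_t$ on $\mathcal A$. By the Cayley–Hamilton theorem, $\Pi$ annihilates the contribution of the initial states. Hence, $G\mapsto F(G)v$ is onto $\mathbb R^p$.

It follows that $\{(v,G):\|v\|=1,\ F(G)v=0\}$ is a smooth manifold of dimension $mL-1$. Its projection onto the $G$ coordinates has measure zero, so $F(G)$ is almost surely invertible. There are finitely many patterns. We can thus choose $\kappa>0$ such that, with probability at least $1-\beta\eta/4$, every pattern has $\sigma_{\min}(F(G))\ge\kappa$.

Call such a block *good*. By Markov's inequality, the other blocks contain at most $\beta T/2$ times with probability at least $1-\eta$. This event depends only on the input.

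Fix $\theta,\tau$ as in Definition 1, and define $E,E'$, and agreements as in Appendix F. Let $v^\top$ be a row of $\theta-\bar\theta$ of largest norm, normalized to unit length. At every agreement, $|v^\top z_t|\le2\sqrt n\,c$.

Suppose that a good block contains $i$ elements of $E$. Deleting them leaves at most $i+1$ intervals, on which the true dynamics hold with error at most $2Rc$. If the block had at least $n(i+1)+p$ agreements, they would form a pattern with $\|F(G)v\|\le Cc$, where $C$ depends only on $R,L,n$. This is impossible when $c<\kappa/C$. Summing over the blocks gives

$$
T-|E|-|E'|\le n|E|+(n+p)\frac{2T}L+\frac{\beta T}2\le n|E|+\beta T,
$$

which is (2) with $N=n+2$. ∎

### H. Proof of Proposition 2

Take $\alpha_0$ small and $T_0$ large, so that $2p\epsilon<1$ and $T>2n$. In this proof, $G_t=(u_t;\dots;u_{t+n})$.

*Step 1: The noise.* A union bound over the coordinates gives $\mathbb P(\|w_t\|>y)\le2n\exp(-y^2/(2n\sigma^2))$. For any $\epsilon\in(0,1/2]$, set

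$$
\tau_0=C_0\sigma\sqrt{\log(1/\epsilon)}.
$$

If $C_0=C_0(n,\eta)$ is large, the Cauchy–Schwarz inequality gives $\mathbb E[\|w_t\|\mathbf 1\{\|w_t\|>\tau_0\}]\le\eta\epsilon\tau_0$. Thus, with probability at least $1-\eta$,

$$
\sum_t\|w_t\|\mathbf 1\{\|w_t\|>\tau_0\}\le\epsilon\tau_0T,\quad\text{and hence}\quad|E(\bar\theta,\tau_0)|\le(\alpha+\epsilon)T. \tag{16}
$$

Each entry of $\sum_{t<T-n}w_{t+k}\zeta_t^\top$ is a sum of martingale differences with variance at most $\sigma^2$. Indeed, whichever of its two factors is generated later is conditionally centered. In addition, $G_t$ and $G_{t'}$ are independent when $|t-t'|>n$. By the Chebyshev and Markov inequalities, with probability at least $1-\eta$ we have both

$$
\Big\|\sum_{t<T-n}w_{t+k}\zeta_t^\top\Big\|_F\le C\sigma\sqrt T\qquad(0\le k\le n) \tag{17}
$$

and

$$
\Big\|\sum_{t<T-n}G_t\zeta_t^\top-\sqrt{2/\pi}\,T\,I_{m(n+1)}\Big\|\le C\sqrt T,\qquad\sum_{t<T-n}\|G_t\|^2\le CT, \tag{18}
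$$

where $C=C(n,m,\eta)$. We work on these events and on the event of Lemma 1. Their intersection has probability at least $1-3\eta$.

*Step 2: The remaining attacks are small.* The deleted spanners are disjoint, and there are more than $2\epsilon T$ of them. By (16), one of them avoids $E(\bar\theta,\tau_0)$. Its indices satisfy $\|(\hat\theta-\bar\theta)z_t\|\le\hat\tau+\tau_0$. Every index in the final set $I$ was present when this spanner was selected. Consequently,

$$
\|r_t(\bar\theta)\|\le\hat\tau+2p(\hat\tau+\tau_0)\le C\tau_0\qquad(t\in I). \tag{19}
$$

At most $C\epsilon T$ times are missing from $I$, and hence from $W$, with $C=C(n,m)$.

Let $U_k=\sum_{t\in W}r_{t+k}(\bar\theta)\zeta_t^\top$. It differs from the sum in (17) only at the indices with $t\notin W$ or $t+k\in S$. There are at most $C\epsilon T$ such indices. By (19), each changes the sum by at most $C(\tau_0+\|w_{t+k}\|)$. Using (16), we obtain

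$$
\|U_k\|_F\le C(\sigma\sqrt T+\epsilon\tau_0T)\le CT\sigma\psi(T,\alpha). \tag{20}
$$

*Step 3: Excitation.* Let $\sum_{k=0}^n\chi_ks^k$ be the monic characteristic polynomial of $\bar A$. Iterating (1) and applying the Cayley–Hamilton theorem cancels $x_t$ and gives

$$
\sum_{k=0}^n\chi_kz_{t+k}=\Gamma G_t+\sum_{k=0}^{n-1}\Lambda_kr_{t+k}(\bar\theta).
$$

The coefficients $\chi_k$, $\Gamma$, and $\Lambda_k$ are polynomial in $\bar\theta$. In the notation (10), the block of $\Gamma$ multiplying $u_{t+l}$ is $\sum_{k\ge l}\chi_kV_{k-l}$. This is $V_{n-l}$ plus a combination of $V_0,\dots,V_{n-l-1}$. By controllability, $\Gamma$ has full row rank. By compactness, $\sigma_{\min}(\Gamma)\ge\kappa$ on $\Theta$ for some $\kappa>0$.

By (18) and the Cauchy–Schwarz inequality, $T^{-1}\sum_{t\in W}G_t\zeta_t^\top$ is within $C(T^{-1/2}+\sqrt\epsilon)$ of $\sqrt{2/\pi}$ times the identity. Choose $\alpha_0$ and $T_0$ so that its smallest singular value is at least $1/2$. With $Z_k=\sum_{t\in W}z_{t+k}\zeta_t^\top$, inequality (20) gives

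$$
\sigma_{\min}\Big(\sum_k\chi_kZ_k\Big)\ge T\big(\kappa/2-C_3\sigma\psi(T,\alpha)\big). \tag{21}
$$

Comparing $\tilde\theta$ with $\bar\theta$ in (4) and using (20), we get $\|(\tilde\theta-\bar\theta)Z_k\|_F\le CT\sigma\psi(T,\alpha)$ for every $k$. If $C_3\sigma\psi\le\kappa/4$, then (21) proves the claim. Otherwise, the claim follows from $\|\tilde\theta-\bar\theta\|_F\le2R\le8RC_3\sigma\psi/\kappa$. ∎

### I. Proof of Theorem 4

*Upper bound in a).* Let $\eta=1/12$. For $\alpha\le\alpha_0$, apply Proposition 2. In this case $\alpha_1\ell\le3$, so the number of convex problems is bounded by an absolute constant.

For $\alpha_0<\alpha\le(1-\gamma)/N_*$, apply (16) with $\epsilon=\gamma/(2N_*)$. It gives $|E(\bar\theta,\tau_0)|\le(1-\gamma/2)T/N_*$ with $\tau_0\le C\sigma$. For large $T$, Theorems 2 and 3 then give an error of at most $C\sigma$ with probability at least $3/4$. This suffices because $\psi(T,\alpha)\ge\alpha_0\sqrt{\log2}$ in this range.

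*Lower bound in a).* We use the two-point method, as in [22]. Suppose that two admissible experiments have parameters at distance $\lambda$ and data laws at total variation distance at most $1/4$. Then no estimator has error less than $\lambda/2$ with probability at least $3/4$ in both.

Fix any input policy and an interior point $\theta_0$ of $\Theta$. Obtain $\theta_1$ by adding $\lambda$ to the $(1,1)$ entry of its input matrix. Both choices of $\lambda$ below are bounded, since $\sigma\le1$. A small constant $c\in(0,1]$ therefore ensures that $\theta_1\in\Theta$.

With Gaussian noise and no attacks, the Kullback–Leibler divergence is at most $\lambda^2mT/(2\sigma^2)$. By Pinsker's inequality, $\lambda=c\sigma/\sqrt T$ is admissible for small $c$.

For the second term, let $\alpha>0$, and use no noise and no attack under $\theta_0$. Under $\theta_1$, define

$$
\bar q=\frac{\alpha}{8(1+m)},\qquad q_t=\bar q\,(1+u_{t,1}^2),\qquad\mu_t=(\theta_1-\theta_0)z_t,
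$$

where $u_{t,1}$ is the first coordinate of $u_t$. If $q_t\le1/2$, draw $\iota_t\sim\mathrm{Bernoulli}(q_t)$ and put

$$
w_t=(\iota_t/q_t-1)\mu_t,\qquad d_t=-\iota_t\mu_t/q_t .
$$

Otherwise, put $w_t=0$ and $d_t=-\mu_t$. In both cases $w_t+d_t=-\mu_t$, so the data coincide with those of $\theta_0$.

The conditional probability of an attack is at most $2q_t$, and hence the expected number of attacks is at most $\alpha T/4$. Let the adversary stop if its budget would be exceeded. This happens with probability at most $1/4$, which bounds the total variation distance.

It remains to check the noise condition. The Kearns–Saul inequality [23] states that $\iota\sim\mathrm{Bernoulli}(q)$ satisfies

$$
\log\mathbb E\exp(s(\iota-q))\le\frac{(1-2q)s^2}{4\log((1-q)/q)}\qquad(s\in\mathbb R),
$$

with the limiting value at $q=1/2$. For $q\le1/2$, the right side is at most $s^2/(4\log(1/q))$. Moreover, $\|\mu_t\|^2\le\lambda^2q_t/\bar q$, and $q\log(1/q)\ge\bar q\log(1/\bar q)$ on $[\bar q,1/2]$. The squared sub-Gaussian parameter of $w_t$ is therefore at most

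$$
\frac{\lambda^2}{2\bar q\,q_t\log(1/q_t)}\le\frac{\lambda^2}{2\bar q^2\log(1/\bar q)}.
$$

Thus, $\lambda=c\sigma\bar q\sqrt{\log(1/\bar q)}$ is admissible. The larger of the two lower bounds is at least a constant multiple of $\sigma\psi(T,\alpha)$.

*Part b).* Let $m\ge2$. Matrices with distinct eigenvalues are dense and have cyclic vectors, so $\Theta$ has an interior point $[A_0,B]$ to which Theorem 1 applies. Fix a small $\lambda>0$, and set $\rho=\lambda/4$ and $\eta=1/4$.

Both families in Theorem 1 then lie in $\Theta$, and their distance is $\lambda/2$. The attack acts at most $\lceil T/n\rceil$ times. An estimator with error less than $\lambda/4$ with probability at least $3/4$ on both families would imply $\mathrm{TV}(P_0,P_\lambda)\ge1/2$. Hence, $\mathcal E(T,\alpha,\sigma)\ge\lambda/4$.

Let $m=1$. Take an interior point $[A_0,B]$, put $e=B/\|B\|$, and define $f$ as in Theorem 1. Use zero noise, which Assumption 2 allows. Whenever $t$ is a multiple of $n+1$, let the adversary set $x_{t+1}=0$.

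The states $x_{t+1},\dots,x_{t+n}$ then lie in the span of $e,\dots,A_0^{n-2}e$, which is orthogonal to $f$. The systems $[A_0,B]$ and $[A_0+\lambda ef^\top,B]$ therefore produce the same data under every input policy, with at most $\lceil T/(n+1)\rceil$ attacks. For a small fixed $\lambda>0$, both belong to $\Theta$, and so $\mathcal E(T,\alpha,\sigma)\ge\lambda/2$. ∎
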